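# The Price of a Single Phase in Lifelong Column Space Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramazanli (2022) gave a single-phase algorithm that recovers the column space of a low-rank matrix using sparsity-numbers. Its guarantee matches that of an earlier multi-phase algorithm. We ask what the best single-phase algorithm costs, and whether the restriction to one phase is really free.

Consider $m\times n$ matrices of rank $r$ in which nonzero vectors of the column space and row space have at least $k$ and $t$ nonzero coordinates, respectively. For failure probability $\epsilon$, put $\lambda=\log(1+r/t)+\frac1t\log\frac1\epsilon$. Under mild conditions on the parameters, we prove that the optimal number of observations is
$$\Theta\big(mr+nr\min(1,\lambda)+mn\min(1,\lambda/k)\big).$$
We also find the leading constant for large matrices with $t=o(r)$.

It follows that one phase can cost a factor $r/\log r$ more than many phases. On one class of $n\times n$ matrices, $\mathcal O(n^{3/2}\log n)$ observations complete the matrix, while a single phase needs $\Omega(n^2)$ just to enclose the column space in a subspace of dimension $\mathcal O(r)$. The hard matrices come from secret sharing.

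## 1 Introduction

In lifelong matrix completion the columns arrive one at a time, and the learner chooses which entries of the current column to observe. Krishnamurthy and Singh (2013, 2014) showed that $\mathcal O(n\mu_0r^{1.5}\log r)$ observations, and later $\mathcal O(n\mu_0r\log^2 r)$, suffice when the column space has coherence $\mu_0$. Balcan and Zhang (2016) lowered this to $\mathcal O(n\mu_0r\log r)$. These bounds make no use of the row space. Ramazanli and Póczos (2020) brought in the row space through its sparsest vector, with an algorithm that makes many passes, or phases, over the columns. Ramazanli (2022) reached the same bound with an algorithm that finds the column space in one phase, and concluded that one phase is as efficient as many.

That conclusion compares two upper bounds, and the lower bounds we know of do not test it. Those of Candès and Tao (2010), Krishnamurthy and Singh (2014) and Hariri (2026) concern nonadaptive sampling. That of Balcan and Zhang (2016) concerns a model in which a column is either sampled uniformly or read in full, with no assumption on the row space. Kim and Bayati (2020) study column space recovery itself, but approximately and from noisy columns.

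In this paper we determine the cost of single-phase column space recovery. The lower bound allows arbitrary adaptive sampling and unlimited memory and computation, and the matrix is fixed before the algorithm starts. It shows that the 2022 algorithm is optimal among single-phase algorithms when $t\ge r$, $m,n\ge kt$ and $\epsilon$ is constant. Elsewhere a modification of that algorithm, which is optimal throughout, improves its bound by an unbounded factor. The lower bound also separates one phase from many.

The main difficulty is that a large $t$ makes the columns redundant. Any row on which an early column is nonzero is nonzero in many other columns. A learner can therefore watch the rows it has discovered, or deduce at the end what it missed. We defeat both strategies by making the early columns shares of a secret, placed on disjoint hidden rows. The last columns supply the redundancy. They reveal where the shares were, but say nothing about the secret.

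The question matters whenever a column cannot be measured twice, as when a biological sample is used up or a network has changed state. Our results quantify what is lost by being unable to go back.

## 2 Preliminaries

We first fix notation and the model, and then recall the earlier algorithms.

The target $\mathbf M$ is a real $m\times n$ matrix with column space $\mathbb U$ and row space $\mathbb V$. We write $\mathbf M_{R:C}$ for its restriction to rows $R$ and columns $C$, and omit an index set when it is full. Logarithms are natural, $x_+=\max(x,0)$, and $\gtrsim$ hides a positive absolute constant.

**Definition 1.** The *nonsparsity-number* $\psi(\mathbb U)$ is the least number of nonzero coordinates of a nonzero vector in $\mathbb U$. The *sparsity-number* is $m-\psi(\mathbb U)$. The class $\mathcal M(m,n,r,k,t)$ consists of the $m\times n$ matrices of rank $r\geq1$ with $\psi(\mathbb U)\ge k$ and $\psi(\mathbb V)\ge t$.

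**Definition 2.** A randomized algorithm is *single-phase* if it never observes an entry of a column after observing an entry of a later column. We let $Q_1$ be the least $Q$ for which some single-phase algorithm observes at most $Q$ entries and, for every matrix in $\mathcal M(m,n,r,k,t)$, outputs $\mathbb U$ with probability at least $1-\epsilon$.

Algorithms know all the parameters and use measurable decision rules. We may assume that they respect the budget $Q$ on every input, including inputs outside the class.

We use three elementary facts.

**(F1)** $\psi(\mathbb V)\ge t$ if and only if every nonzero linear functional on $\mathbb U$ is nonzero on at least $t$ columns. Indeed, the vectors of $\mathbb V$ are the lists of values that functionals take on the columns.

**(F2)** A uniform $\kappa$-subset of a set with at least $L+\kappa$ elements avoids $x$ given points with probability at least $(1-x/L)_+^\kappa$. To see this, draw the elements one at a time. The bound is convex and nonincreasing in $x$.

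**(F3)** $\frac12\min(1,y)\le1-e^{-y}\le\min(1,y)$ for $y\ge0$.

### 2.1 Single Phase Matrix Completion

The algorithms of Krishnamurthy and Singh and of Balcan and Zhang sample a few entries of each column. They read the whole column when the sample is inconsistent with the span of the columns read so far. The algorithm **EREI** of Ramazanli (2022) also keeps a set $R$ of independent rows, which it includes in every sample. Its first phase finds $\mathbb U$, and its second reads $\mathbf M_{R:}$ to complete the matrix.

### 2.2 Multi Phase Matrix Completion

The algorithm **ERR** of Ramazanli and Póczos (2020) sweeps the columns repeatedly, taking one new entry from each. When an entry enlarges the current nonsingular submatrix, it reads that entry's row and column. The variant **ERRE** also estimates the rank. ERR and EREI share the following guarantee, which we quote only for comparison.

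**Theorem 1** (Ramazanli and Póczos, 2020; Ramazanli, 2022). *On $\mathcal M(m,n,r,k,t)$, both ERR and EREI recover $\mathbf M$ with probability at least $1-\epsilon$ from at most*
$$(m+n-r)r+\frac{2mn}{k}\min\Big(\log\frac r\epsilon,\ \frac{r+2+\log(1/\epsilon)}{t}\Big)$$
*observations.*

## 3 Main Results

The quantity that replaces the minimum in Theorem 1 is
$$\lambda=\log\Big(1+\frac rt\Big)+\frac1t\log\frac1\epsilon .$$

Our algorithm uses the independence test of EREI. It differs in the sample size, and in skipping columns at random, as is common in column-sampling methods.

> **CSRS:** Column space recovery with skipping
>
> **Input:** $r,k,t,\epsilon$
>
> **Initialize:** $R=C=\emptyset$, $\ p=\min(1,4\lambda)$, $\ d=\lceil m(1-e^{-(1+\lambda)/k})\rceil$
>
> For $j=1,\dots,n$:
> 1. With probability $1-p$, skip column $j$. Also skip it if $\lfloor 2pn\rfloor$ columns have already been tested.
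> 2. Otherwise test it: draw a uniform $d$-subset $\Omega\subseteq[m]$ and observe $\mathbf M_{\Omega\cup R:j}$.
> 3. If $\mathbf M_{i:j}\ne\mathbf M_{i:C}\mathbf M_{R:C}^{-1}\mathbf M_{R:j}$ for some $i\in\Omega$, observe all of $\mathbf M_{:j}$, add one such $i$ to $R$, and add $j$ to $C$. The right side is read as $0$ when $C=\emptyset$.
>
> **Output:** the span of $\mathbf M_{:C}$

A small example shows why more ingenious algorithms gain little. Let $z_i=a+bi$ with $a,b$ unknown, and consider
$$\left[\begin{array}{ccc|cccc}
1&0&0&1&0&0&1\\ z_1&0&0&0&1&1&2\\ 0&1&0&1&0&0&1\\ 0&z_2&0&0&1&2&3\\ 0&0&1&1&0&0&1\\ 0&0&z_3&0&1&3&4
\end{array}\right].$$
The sum of the three left columns lies in the span of the right columns. The rank is $5$ and $\psi(\mathbb V)=2$. The column space depends on both $a$ and $b$, so two left columns are needed to determine it.

Now insert many zero rows, and scatter the left columns among many zero columns. Finding one left column says almost nothing about where the others are. The right columns disclose all the relevant rows, but they arrive too late.

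**Theorem 2.**

*(a) For all parameters and all $0<\epsilon<1$, CSRS outputs $\mathbb U$ with probability at least $1-\epsilon$. It observes at most $mr+\min(1,8\lambda)\,n(r+d)$ entries.*

*(b) If $m\ge100(r+k)$, $n\ge100(r+t)$ and $(t/n)^t\le\epsilon\le1/4$, then*
$$Q_1=\Theta\big(mr+nr\min(1,\lambda)+mn\min(1,\lambda/k)\big)$$
*with absolute constants, and CSRS attains this order.*

*(c) Fix $0<\epsilon\le1/4$. If $r/t\to\infty$ and $rk=o(\min(m,n))$, then*
$$Q_1=(1+o(1))\,mn\Big(1-(t/r)^{1/k}\Big).$$

For example, at $t=r/\log r$ and constant $\epsilon$, the factor $\log r$ of Theorem 1 becomes $\log\log r$. When $t$ is proportional to $n$ and $\epsilon$ is constant, the cost does not grow with $n$.

The factor $r$ in the cost $r\,mn/(kt)$ survives even if the algorithm may return a larger subspace.

**Theorem 3.** *Let $K\ge1$ be an integer, and let $r\ge100K$, $t\ge r/K$, $m\ge100r(k+K)$ and $n\ge100Kt$. Suppose that, on every matrix of $\mathcal M(m,n,r,k,t)$, a single-phase algorithm outputs with probability at least $3/4$ a subspace that contains $\mathbb U$ and has dimension at most $Kr$. Then its budget satisfies*
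$$Q\gtrsim\frac r{K^2}\cdot\frac{mn}{(k+K)t}.$$

Section 3.1 proves the upper bound. Sections 3.2–3.6 prove the lower bounds, and Section 3.7 combines them. Each lower bound runs the algorithm on a random matrix from the class, where its average failure probability must be at most $\epsilon$. In those sections $Q$ is the budget, $\epsilon\le1/4$, and the conditions on $m,n$ in Theorem 2(b) are in force. The proof of Theorem 3 uses its own conditions instead.

### 3.1 The upper bound $mr+\min(1,8\lambda)\,n(r+d)$

The residual $\mathbf M_{:j}-\mathbf M_{:C}\mathbf M_{R:C}^{-1}\mathbf M_{R:j}$ lies in $\mathbb U$ and vanishes on $R$. It is zero exactly when column $j$ lies in the current span. Step 3 pivots on a nonzero residual entry, so $\mathbf M_{R:C}$ stays invertible and $|C|\le r$. This gives the stated number of observations.

For correctness, first ignore the cap in Step 1. Call a column *active* if its residual is nonzero on arrival, and *detected* if it is added to $C$. An active residual has at least $k$ nonzero coordinates, which $\Omega$ misses with probability at most $(1-d/m)^k\le e^{-1-\lambda}$. Hence, conditionally on the past, an active column is detected with probability at least
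$$q=p(1-e^{-1-\lambda}).$$

Suppose the output is a proper subspace of $\mathbb U$. By (F1), at least $t$ columns lie outside it. All of these were active and undetected, while at most $r-1$ columns were detected.

*Case $p=1$.* The cap plays no role. On failure, $t$ of the first $r+t-1$ active columns go undetected. This has probability at most
$$\binom{r+t-1}{t}e^{-t(1+\lambda)}\le\big(e(1+r/t)\big)^te^{-t(1+\lambda)}=\epsilon .$$

*Case $p<1$.* Here $r<t$ and $q\ge2\lambda$. Since $\log(1+x)\ge x\log2$ on $[0,1]$, we have $e^{-t\lambda}\le2^{-r}\epsilon$. On failure, there are at least $t$ active columns, and the number $X$ of detections among the first $t$ is at most $r-1$. Markov's inequality for $2^{-X}$ bounds the probability of this by
$$2^{r-1}(1-q/2)^t\le2^{r-1}e^{-t\lambda}\le\epsilon/2 .$$
By the Chernoff bound, the cap changes the run with probability at most $e^{-pn/3}\le e^{-t\lambda}\le\epsilon/2$.

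This proves (a). Since $d\le1+m\min(1,(1+\lambda)/k)$, the upper bound in (b) follows by treating $\lambda\le1$ and $\lambda>1$ separately.

### 3.2 The hard matrices

The construction uses Shamir's (1979) secret sharing, together with the fact that coordinatewise products of Reed–Solomon codewords lie in a Reed–Solomon code (see Randriambololona, 2013).

**Padding.** Put $m_0=m-r-k$ and $n_0=n-r-t$. For $r_0\le r$, any matrix in $\mathcal M(m_0,n_0,r_0,k,t)$ extends to one in $\mathcal M(m,n,r,k,t)$ by adding a fixed diagonal block. For this block, take the product of Vandermonde matrices of sizes $(r+k)\times(r-r_0)$ and $(r-r_0)\times(r+t)$.

We can simulate the algorithm on the extended matrix and intersect its output with the first $m_0$ coordinates. So it suffices to construct hard $m_0\times n_0$ matrices of any fixed rank $r_0\le r$.

**Shares.** Choose integers $s,g,w,\ell\ge1$ and $c\ge0$ with
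$$c+w\le s,\qquad w\ell\ge t,\qquad r_0:=s+g(c+w-1)\le r. \tag{1}$$
Let $P_h\subseteq\mathbb R^s$ consist of the evaluations at $1,\dots,s$ of polynomials of degree less than $h$, with $P_0=\{0\}$. The *secret* $z$ consists of independent standard Gaussian vectors $z^1,\dots,z^g$ in $P_{c+1}$. In $\mathbb W=(\mathbb R^s)^{g+1}$ define
$$u_i=(e_i,\ z^1_ie_i,\ \dots,\ z^g_ie_i),\qquad \mathbb H=P_{w-1}\times(P_{c+w-1})^g,\qquad \mathbb U_z=\mathbb H+\operatorname{span}(u_1,\dots,u_s).$$
We call $u_i$ the $i$-th *share*. The space $\mathbb H$ does not depend on the secret. Nevertheless, because degrees add,
$$\sum_{i=1}^sf_iu_i=(f,\ fz^1,\ \dots,\ fz^g)\in\mathbb H\qquad\text{for all } f\in P_{w-1}, \tag{2}$$
where the products are coordinatewise.

**Rows.** Put $\kappa=k+g$ and choose disjoint $\kappa$-sets $S_1,\dots,S_s\subseteq[m_0]$. Define $\Phi:\mathbb W\to\mathbb R^{m_0}$ as follows. For each $i$, multiply the $g+1$ coordinates with index $i$ by a fixed $\kappa\times(g+1)$ Vandermonde matrix, and write the result on the rows $S_i$. All other rows are zero. Every nonzero vector is sent to a vector with at least $\kappa-g=k$ nonzero coordinates.

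**Columns.** Call the first $N=n_0-r-t$ columns *early* and the other $r+t$ columns *late*. Choose disjoint $\ell$-sets $T_1,\dots,T_s$ of early columns. The columns in $T_i$ equal $\Phi u_i$, and the other early columns are zero. The late columns are the images under $\Phi$ of fixed vectors of $\mathbb H$, any $\dim\mathbb H$ of which form a basis.

The *layout* $(S_i,T_i)_{i\le s}$ will always be independent of $z$. Share $i$ is *found* if the algorithm observes an entry of $S_i\times T_i$. We write
$$m_1=m_0-s\kappa,\qquad \varphi(x)=(1-x/m_1)_+^\kappa .$$

**Lemma 4.** *This matrix has column space $\Phi\mathbb U_z$ and belongs to $\mathcal M(m_0,n_0,r_0,k,t)$.*

*Proof.* The columns span $\Phi\mathbb U_z$ by construction. By (2),
$$\mathbb U_z=\operatorname{span}(u_1,\dots,u_s)+\big(\{0\}\times(P_{c+w-1})^g\big).$$
The first component shows that the shares are independent and that this sum is direct. So the rank is $r_0$. The bound $\psi(\mathbb U)\ge k$ is a property of $\Phi$.

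To apply (F1), let $F$ be a nonzero functional on $\mathbb U_z$. If $F$ is nonzero on $\mathbb H$, it vanishes on fewer than $r$ late columns, so it is nonzero on at least $t$ of them.

Otherwise $y=(F(u_i))_i$ is nonzero, and by (2) it is orthogonal to $P_{w-1}$. If $y$ had at most $w-1$ nonzero coordinates, interpolation would give $f\in P_{w-1}$ agreeing with $y$ on them. Then $\|y\|^2=\langle f,y\rangle=0$, a contradiction. So $F$ is nonzero on at least $w\ell\ge t$ early columns. ∎

**Lemma 5.** *For every algorithm the following holds almost surely. If at most $c$ shares are found and the output contains $\mathbb U$, then the output has dimension at least $s(g+1)$, which exceeds $r_0$.*

*Proof.* Fix the layout, the algorithm's random bits, and a set $I\subseteq[s]$ with $|I|\le c$. Run the algorithm with the shares outside $I$ replaced by zero, and let $\mathbb W_I$ be the preimage of its output under $\Phi$. This subspace depends only on the shares in $I$. If the true run finds exactly the shares in $I$, the two runs coincide.

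Take $i\notin I$. Evaluations at $c+1$ distinct points are linearly independent on $P_{c+1}$. So, given the shares in $I$, the vector $(z_i^1,\dots,z_i^g)$ has a density on $\mathbb R^g$. The set
$$\{y\in\mathbb R^g:(e_i,y_1e_i,\dots,y_ge_i)\in\mathbb W_I\}$$
is empty or affine, and is therefore null unless it equals $\mathbb R^g$. Thus, almost surely, $u_i\in\mathbb W_I$ implies that $\mathbb W_I$ contains every vector supported on index $i$.

Now suppose $\mathbb U_z\subseteq\mathbb W_I$. Then $\mathbb W_I$ contains all vectors supported on indices outside $I$. It also contains $\mathbb H$, and $P_{c+w-1}$ restricts onto $\mathbb R^I$. Hence it contains $\{0\}\times(\mathbb R^s)^g$. Together with the shares, this gives $\mathbb W_I=\mathbb W$.

A union over the finitely many sets $I$ finishes the proof. The inequality $s(g+1)>r_0$ follows from $c+w\le s$. ∎

### 3.3 The term $\frac{mn}{k}\cdot\frac rt$

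**Lemma 6.** *Suppose $m_1\ge m/2$ and $N-s\ell\ge n/2$, and choose the layout uniformly. If a single-phase algorithm finds more than $c$ shares with probability at least $3/4$, then*
$$Q\ge\frac{(c+1)\,mn}{6s\kappa\ell}.$$

*Proof.* Fix $i$. Condition on $z$, the random bits, and the layout of all other shares. With share $i$ erased, the early columns no longer depend on $(S_i,T_i)$. The algorithm finishes with these columns before it sees a late column, so it observes a fixed set of at most $Q$ early entries.

The true run agrees with this run until share $i$ is found. Hence share $i$ is found only if the fixed set meets $S_i\times T_i$. A given entry lies in $S_i\times T_i$ with probability at most $(2\kappa/m)(2\ell/n)$.

The expected number of found shares is therefore at most $4Qs\kappa\ell/(mn)$. By hypothesis it is at least $\frac34(c+1)$. ∎

This proof needs only one point of no return. The algorithm could revisit the early columns freely and then receive all the late columns at no cost.

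*Proof of Theorem 3.* Take
$$s=\lfloor r/2\rfloor,\qquad g=3K,\qquad c=w=\lfloor r/(12K)\rfloor,\qquad \ell=\lceil t/w\rceil .$$
Then (1) holds and $s(g+1)>Kr$. Since $r/(24K)\le w\le t$, we have $\ell\le48Kt/r$. The assumptions on $m$ and $n$ now give $m_1\ge m/2$ and $N-s\ell\ge n-28Kt\ge n/2$.

By Lemma 5, success almost surely requires finding more than $c$ shares. Lemma 6 gives the result, because $(c+1)/s\ge1/(6K)$ and $\kappa\le3(k+K)$. ∎

For Theorem 2 with $r\ge2$ we use
$$g=1,\qquad \kappa=k+1,\qquad s=\big\lfloor\min\big(r/2,\ m/(8k)\big)\big\rfloor. \tag{3}$$
Then $m_1\ge m/2$ and $s\ge\frac1{16}\min(r,m/k)$.

Take $w=\min(t,\lceil s/2\rceil)$, $c=s-w$ and $\ell=\lceil t/w\rceil\le2t/w$. Condition (1) holds, $c+1\ge s/2$, and $s\ell\le r+4t$. Lemmas 5 and 6 give
$$Q\gtrsim\frac{mn}k\min\Big(1,\frac st\Big). \tag{4}$$

### 3.4 The term $\frac{mn}{k}\log\frac rt$

Keep (3) and assume $s\ge16t$. We prove that
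$$Q\ge m_1n_1\Big(1-(16t/s)^{1/(k+1)}\Big),\qquad\text{where } n_1=N-2s. \tag{5}$$

Take $w=t$, $c=s-t$ and $\ell=1$. By Lemma 5, the algorithm almost surely fails whenever it misses $t$ shares.

Choose the disjoint sets $S_i$ uniformly. Mark each of the first $N-s$ columns independently with probability $\gamma=s/(2(N-s))$. For $i\le s$, the $i$-th marked column carries share $i$. Any shares left over go into the last $s$ early columns.

Condition on $z$ and the random bits. Reveal the first $N-s$ columns in order, exposing each mark and the row set of any share placed there. For column $j$ define:

- $d_j$, the number of entries the algorithm would observe in it if every answer there were zero, which is determined by the past;
- $Y_j$, the indicator that it carries a share that is not found;
- $\theta_j$, the probability that $Y_j=1$ given the past.

As long as fewer than $s$ earlier columns are marked, (F2) gives $\theta_j\ge\gamma\varphi(d_j)$.

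Let $A$ be the event that fewer than $s$ columns are marked in total. The Chernoff bound gives $P(A^c)\le e^{-s/6}$. On $A$, some $n_1$ of the first $N-s$ columns are zero, and their numbers $d_j$ sum to at most $Q$. By convexity, on $A$,
$$\sum_j\theta_j\ge\gamma n_1\varphi(Q/n_1)\ge\frac s4\,\varphi(Q/n_1).$$

Suppose $\varphi(Q/n_1)\ge16t/s$, so that $\sum_j\theta_j\ge4t$ on $A$. Put $Y=\sum_jY_j$. The conditional mean of $2^{-Y_j}$ is $1-\theta_j/2\le e^{-\theta_j/2}$, and so
$$\mathrm E\Big[2^{-Y}\exp\Big(\tfrac12\sum_j\theta_j\Big)\Big]\le1 .$$
It follows that
$$P(Y<t)\le2^{t-1}e^{-2t}+e^{-s/6}<\tfrac12 .$$
The algorithm then fails with probability above $1/2$, a contradiction. Hence $\varphi(Q/n_1)<16t/s$, which gives (5).

Using (4) when $s\le2^{10}t$, and (5) with (F3) otherwise, we obtain for all $r\ge2$
$$Q\gtrsim mn\min\Big(1,\frac{\log(1+s/t)}k\Big). \tag{6}$$

### 3.5 The term $\frac{mn}{kt}\log\frac1\epsilon$

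This is the familiar hidden-block argument, with the convexity count of Kővári, Sós and Turán (1954). Assume $\epsilon\ge(t/n)^t$. Take $s=g=w=1$, $c=0$ and $\ell=t$, with a uniform layout. By Lemma 5, the single share must be found.

Fix the random bits. On the zero matrix, the algorithm observes $d_j$ entries of early column $j$, where $\sum_j d_j\le Q$. Let $Z$ count the early columns in which these entries meet $S_1$. By (F2) and convexity,
$$\mathrm EZ\le N(1-\rho),\qquad\text{where }\rho=\varphi(Q/N).$$
The share is missed if $T_1$ avoids these $Z$ columns. Applying (F2) and convexity again,
$$\epsilon\ge\Big(1-\frac{N(1-\rho)}{N-t}\Big)_+^t .$$

Put $\beta=\epsilon^{1/(2t)}$. Since $t/n\le\min(\beta^2,1/100)$, we have $t/N\le\beta/2$. The last display therefore gives
$$\rho\le\beta^2+\frac tN(1-\beta^2)\le\beta .$$
By the definition of $\rho$ and (F3),
$$Q\ge m_1N\big(1-\beta^{1/(k+1)}\big)\gtrsim mn\min\Big(1,\frac{\log(1/\epsilon)}{kt}\Big). \tag{7}$$

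### 3.6 The terms $mr$ and $nr\min(1,\lambda)$

**The first term.** Let $\mathbf M=\binom{\mathbf I}{\mathbf X}\mathbf G$, where $\mathbf X$ is an $(m-r)\times r$ standard Gaussian matrix and $\mathbf G$ is a fixed $r\times n$ Vandermonde matrix. This matrix is almost surely in the class, and $\mathbb U$ determines $\mathbf X$.

Each observation is an affine function of $\mathbf X$. After fewer than $r(m-r)$ observations, the conditional law of $\mathbf X$ is a Gaussian of positive dimension, and any guess is almost surely wrong. Hence
$$Q\ge r(m-r). \tag{8}$$

**The second term.** We mask the informative columns so that recognizing one takes about $r/2$ observations. Put $h=\lfloor r/2\rfloor$, $b=r-h$ and $\tau=t+b-1$. Let $\mathbf A$ be an $m\times h$ Vandermonde matrix, $\mathbf B$ an $m\times b$ standard Gaussian matrix, and $T$ a uniform $\tau$-subset of $[n]$. With independent standard Gaussian vectors $\xi_j,\eta_j$ and a scale $\sigma>0$, set
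$$\mathbf M_{:j}=\sigma\mathbf A\xi_j+y_j,\qquad y_j=\mathbf 1_{\{j\in T\}}\mathbf B\eta_j .$$

Almost surely, any $r$ rows of $[\mathbf A\ \mathbf B]$ are independent, so its column space has nonsparsity-number $m-r+1\ge k$. Consider a nonzero functional on this space. If it is nonzero on the span of $\mathbf A$, it is nonzero on at least $n-\tau-h+1\ge t$ columns outside $T$. Otherwise it is nonzero on at least $\tau-b+1=t$ columns in $T$. So $\mathbf M$ is almost surely in the class.

Call a column *opened* if more than $h$ distinct entries of it are observed. At most $D=\min(n,\lfloor Q/(h+1)\rfloor)$ columns are opened. By granting free observations, we may assume that at least $h$ entries of every column are observed.

We claim that the first $h$ answers in a column become useless as $\sigma\to\infty$. Fix all the $y_j$, the random bits and the past. These answers form a vector $v\in\mathbb R^h$, and their ordered positions are a function $I(v)$. For any measurable set $F$,
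$$P(v\in F)=\sum_IP\Big((y_j)_I+\sigma\mathbf A_{I:}\xi_j\in F\cap\{v':I(v')=I\}\Big).$$
There are finitely many tuples $I$, and each $\mathbf A_{I:}$ is invertible. So replacing $y_j$ by $0$ changes the law of $v$ by $o(1)$ in total variation, uniformly over decision rules.

Consider the following modified experiment. The first $h$ answers in column $j$ are taken from $\sigma\mathbf A\xi_j$. The column is then defined as the unique vector in $y_j+\operatorname{span}(\mathbf A)$ that agrees with them. In the true experiment, the column is determined from its first $h$ answers by the same rule. Coupling column by column and using dominated convergence, the two failure probabilities differ by $o(1)$.

In the modified experiment, $y_j$ is consulted only if column $j$ is opened. Open extra columns so that exactly $D$ are opened. The number $X$ of these that lie in $T$ is hypergeometric, with mean $D\tau/n$.

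If $X<b$, choose a unit vector $x$ orthogonal to $\eta_j$ for all opened $j\in T$. Given $T$, all the $\xi_j$ and $\eta_j$, and the opened columns, $\mathbf Bx$ is a standard Gaussian vector in $\mathbb R^m$. It belongs to $\mathbb U$, but almost surely not to an $r$-dimensional output. Letting $\sigma\to\infty$, we conclude that $P(X<b)\le\epsilon$.

Markov's inequality now gives $D\tau/n\ge3b/4$, so $D\gtrsim n\min(1,r/t)$. If $t>r$, then also $\tau\le2t$, and (F2) gives
$$\epsilon\ge P(X=0)\ge\Big(1-\frac D{n-\tau}\Big)_+^{2t}.$$
In that case $D\gtrsim n\min(1,\frac1t\log\frac1\epsilon)$ as well. So in all cases $D\gtrsim n\min(1,\lambda)$, and
$$Q\ge(h+1)D\gtrsim nr\min(1,\lambda). \tag{9}$$

### 3.7 Combining the bounds

*Proof of Theorem 2(b).* In view of (7), (8) and (9), it remains to show that
$$Q\gtrsim mn\min\Big(1,\frac{\log(1+r/t)}k\Big).$$
For $r=1$ this follows from (7). For $2\le r\le m/k$ it follows from (6), since $s\ge r/16$.

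Finally, suppose $\alpha:=m/k<r$, so that $s\ge\alpha/16$. We have
$$\alpha\log\frac{t+r}{t+\alpha}\le\min(r,\alpha\lambda)\le r\min(1,\lambda).$$
Therefore
$$mn\min\Big(1,\frac{\log(1+r/t)}k\Big)\le mn\min\Big(1,\frac{\log(1+\alpha/t)}k\Big)+nr\min(1,\lambda).$$
Both terms on the right are $\mathcal O(Q)$, by (6) and (9). ∎

*Proof of Theorem 2(c).* Put $L=\log(r/t)\to\infty$. Eventually $s=\lfloor r/2\rfloor$ in (3), and $m_1n_1=(1-o(1))mn$. Part (a) and (5) give
$$(1-o(1))\,mn\Big(1-e^{-\frac{L-\mathcal O(1)}{k+1}}\Big)\le Q_1\le mn\Big(1-e^{-\frac{L+\mathcal O(1)}k}\Big)+\mathcal O\big((m+n)r\big).$$
The last term is $o(mn/k)$, which is negligible by (F3).

If $k\le\sqrt L$, both large brackets tend to $1$, as does $1-e^{-L/k}$. If $k>\sqrt L$, both exponents equal $-(1+o(1))L/k$. By concavity of $1-e^{-y}$, both brackets are then $(1+o(1))(1-e^{-L/k})$. ∎

We close with the comparison between one phase and many.

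**Corollary 7.** *Let $k=1$, $2\le r\le t$, $\min(m,n)\ge100rt$ and $\epsilon=1/4$. Then*
$$Q_1=\Theta\Big(\frac{mn}t\,r\Big),$$
*whereas a multi-phase algorithm recovers the entire matrix from $\mathcal O\big(\frac{mn}t\log r\big)$ observations. For fixed $K$ and $r\ge100K$, the single-phase lower bound also holds for finding a subspace of dimension at most $Kr$ that contains $\mathbb U$.*

*In particular, for $m=n$ and $r=t=\lfloor\sqrt n/10\rfloor$, one phase needs $\Omega(n^2)$ observations, while $\mathcal O(n^{3/2}\log n)$ suffice with many phases.*

*Proof.* Here $\lambda=\Theta(r/t)$, so the single-phase statements follow from Theorems 2(b) and 3.

An algorithm that may revisit columns can run CSRS on $\mathbf M^\top\in\mathcal M(n,m,r,t,1)$. For that class $\lambda=\log(4(1+r))$, so the cost is
$$\mathcal O\Big((m+n)r+\frac{mn}t\log r\Big)=\mathcal O\Big(\frac{mn}t\log r\Big).$$
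With probability at least $3/4$, this run reads $r$ rows $R$ of $\mathbf M$ and identifies columns $C$ for which $\mathbf M_{R:C}$ is invertible. Reading these columns costs at most $mr$ more observations, and then $\mathbf M=\mathbf M_{:C}\mathbf M_{R:C}^{-1}\mathbf M_{R:}$. ∎
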